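# An Optimal Quadratic Speedup for Feature Map Selection with Weight-Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight-sharing lets neural architecture search (NAS) avoid training each candidate separately, but it is not known how much computation this can save. We answer the question for feature map selection, the model of NAS proposed by Khodak et al. (2020). Suppose there are $K$ arbitrary bounded feature maps and that training one of them to a fixed accuracy takes about $N$ feature evaluations. We prove that matching the best map with a predictor that uses at most $s$ maps takes $\tilde\Theta(KN/\min\{s,\sqrt K,N^{1/3}\})$ evaluations. For $K\le N^{2/3}$, the cost of $\sqrt K$ training runs is therefore necessary and sufficient, up to logarithms, with no assumption relating the maps to one another. The speedup needs both sharing and a predictor that combines several maps: without either one, the cost is that of nearly $K$ runs.

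## 1. Introduction

The appeal of weight-sharing (Pham et al., 2018; Li and Talwalkar, 2019) is computational: work spent on one architecture is reused to evaluate others. To study it, Khodak et al. (2020) introduced *feature map selection*, in which each architecture is a fixed representation followed by a linear predictor. They found experimentally that shared weights can identify good maps at a small fraction of the cost of training them all. Their theory, however, concerns the statistical behavior of exhaustive search, and leaves open whether sharing provably saves anything.

We determine the largest possible worst-case saving in this setting. We give an algorithm that grows one model, whose weights are inherited by every candidate, and scores each candidate on far fewer examples than training it would take. This yields a quadratic speedup for any family of maps. We then prove a matching lower bound for all algorithms. Finally, we show that no polynomial speedup is available to methods that run configurations separately, or to methods that must name a single configuration.

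### 1.1 Background

Let $\mathcal C$ be a set of $K$ configurations, each with a feature map $\phi_c:\mathcal X\to\mathbb R^d$ satisfying $\|\phi_c(x)\|_2\le1$. The dimension $d$ is arbitrary. For a loss $\ell$, we write $\ell_{\mathcal D}$ for the risk under a distribution $\mathcal D$ and $\ell_T$ for the average loss on a sample $T$. The goal is to come within $\varepsilon$ of

$$\mathrm{OPT}=\min_{c\in\mathcal C}\ \min_{\|w\|_2^2\le N}\ \ell_{\mathcal D}(\langle w,\phi_c\rangle).$$

Our unit of cost is a *featurization*, the evaluation of one map on one example. It is the analogue of a forward pass through a network. A standard training run for one map uses on the order of $N/\varepsilon^2$ featurizations, and the usual bilevel approach trains and validates all $K$ maps. The algorithm of Khodak et al. (2020) instead featurizes each example with one random surviving map, fits a single weight vector, and discards half of the maps, for $\log_2K$ rounds.

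### 1.2 Limitations and Questions

To our knowledge, all earlier guarantees for unstructured families cost on the order of $K$ training runs in the worst case. Agarwal et al. (2012) obtain a logarithmic overhead for nested classes, but use bandit allocation for general ones, as does Hyperband (Li et al., 2018). Kernel selection with bandit feedback has regret proportional to $\sqrt K$ (Li and Liao, 2022), so its cost at a fixed accuracy is proportional to $K$. Greedy multiple kernel learning (Jin et al., 2013) returns few kernels but evaluates all of them on the whole sample. The lower bounds of Cesa-Bianchi et al. (2015) concern a single kernel.

It is also known that evaluating a model can be cheaper than learning it (Kong and Valiant, 2018; Foster et al., 2019). Those polynomial savings rely on knowledge of, or conditions on, the feature covariance. This leaves two questions. Can work on some maps reduce the cost of evaluating others when nothing is assumed about them? If so, can the cost fall to $\log K$ training runs? We show that the answers are yes and no, respectively.

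## 2. Shared Residuals: Scoring Feature Maps without Training Them

Our algorithm maintains a model $f=\sum_c\langle w_c,\phi_c\rangle$ with few nonzero blocks. The candidate associated with $c$ is $f+\langle v,\phi_c\rangle$, so all candidates share the weights of $f$. This is the form of sharing used in forward architecture search (Cortes et al., 2017; Hu et al., 2019), which descends from gradient boosting (Friedman, 2001). It differs from tying all maps to one weight vector, although our lower bounds cover both forms.

**Assumption 2.1** *The loss $\ell(z,y)$ is nonnegative and convex in $z$, with $\ell(0,y)\le1$. Its derivative $\ell'$ in $z$ is 1-Lipschitz and satisfies $|\ell'|\le1$.*

Fix a sample $T$ of size $n$ and write $\langle u,u'\rangle_T=\frac1n\sum_iu_iu'_i$, identifying functions with their values on $T$. Define the residuals $r(f)_i=-\ell'(f(x_i),y_i)$. For a ridge parameter $\mu>0$, let

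$$\Sigma_c=\frac1n\sum_i\phi_c(x_i)\phi_c(x_i)^\top,\qquad g_c=\frac1n\sum_ir(f)_i\,\phi_c(x_i),\qquad G_c(f)=g_c^\top(\Sigma_c+\mu I)^{-1}g_c .$$

The *gain* $G_c(f)$ measures how much $c$ can improve the shared model. Computing it takes $n$ featurizations, so we estimate it. Draw three independent batches of $m$ examples from $T$ with replacement. Use the first to form an estimate $\hat\Sigma$ of $\Sigma_c$, use the others to form estimates $\hat g_1,\hat g_2$ of $g_c$, and set

$$Z=\hat g_2^\top(\hat\Sigma+\mu I)^{-1}\hat g_1. \tag{1}$$

This is a rough ridge fit to the residuals, validated on an independent batch. We let $\mathrm{score}(c,f)$ be the median of $R$ independent copies of $Z$. Similar statistics are used by Foster et al. (2019) to compare nested linear classes, and by Canonne et al. (2022) and Hagrass et al. (2024) for two-sample testing.

**Algorithm 1:** Feature map search with shared residuals.

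```
Input: sample T, accuracy ε, ridge parameter μ, number of sweeps P
f ← 0
for each phase Δ = 1, 1/2, 1/4, ... with Δ > ε do
    τ ← Δ² / (576 μN);   target ← ℓ_T(f) − Δ/2
    for sweep 1, ..., P do
        f₀ ← f
        for configuration c ∈ C do
            while score(c, f) > τ do
                featurize all of T with φ_c
                if G_c(f) ≤ τ/4 then return f        (the score was wrong)
                v ← (Σ_c + μI)⁻¹ g_c
                f ← a minimizer of ℓ_T over conv{0, f₀, f + ⟨v, φ_c⟩}
                if ℓ_T(f) ≤ target then end the phase
Result: f
```

The values of $f$ on $T$ are stored, so residuals cost no further featurizations.

The saving comes from replacing an estimation problem with a testing problem. Estimating the standalone risk of a map is hard, because a weak signal in a few directions can look like a strong signal spread over many. Algorithm 1 never has to tell these apart. If a map scores low, the shared model already competes with it. If it scores high for either reason, training it improves the shared model, and this can happen only a limited number of times. Allowing $k$ times as many training runs makes each score $k$ times cheaper, and balancing the two costs gives the square root.

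## 3. Optimal Guarantees for the Search Problem

We first specify the algorithms that we compare against.

**Definition 3.1** *A **search algorithm** sees the labels of arbitrarily many i.i.d. examples for free and accesses their inputs only through featurizations. It may be adaptive, randomized, and computationally unbounded. It returns a set $S\subset\mathcal C$ and a predictor $h$ that is any function of $(\phi_c(x))_{c\in S}$.*

*The **search complexity** $Q(K,N,s,\varepsilon)$ is the smallest featurization budget with which some search algorithm ensures $|S|\le s$ and $\mathbb E\,\ell_{\mathcal D}(h)\le\mathrm{OPT}+\varepsilon$ under the square loss, for all $K$ feature maps and all distributions with $|y|\le1$.*

Throughout, $\tilde{\mathcal O},\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $K$, $N$, and $1/\varepsilon$. In lower bounds, $N$ exceeds an absolute constant.

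**Theorem 3.1** *Let $\varepsilon\le1/10$, $K,N\ge1/\varepsilon$, and $s\ge1$, and put*

$$\sigma=\min\left\{s,\ \sqrt{\varepsilon K},\ (\varepsilon N)^{1/3}\right\}.$$

*Then $Q=\Omega\big(\frac{KN}{\varepsilon\sigma\log^8N}\big)$. Conversely, there is an absolute constant $C$ such that $Q=\tilde{\mathcal O}\big(\frac{KN}{\varepsilon\sigma}\big)$ whenever $\sigma\ge C/\varepsilon$. For fixed $\varepsilon$, with no restriction on $\sigma$,*

$$Q(K,N,s,\varepsilon)=\tilde\Theta\left(\frac{KN}{\min\{s,\sqrt K,N^{1/3}\}}\right).$$

Each term of the minimum has an interpretation. The first says that search cost trades inversely against the number of maps evaluated at test time. The second is the point at which training the retained maps costs as much as scoring the rest. The third arises because detecting whether a map carries any signal can take $N^{2/3}$ examples, as in testing whether two discrete distributions are equal (Batu et al., 2000; Valiant, 2011).

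### 3.1 Excess Risk of the Shared Model

The upper bound holds for more general losses and against a stronger benchmark. For $B\ge1$ let

$$H_B=\left\{\langle w,\phi_c\rangle\ :\ c\in\mathcal C,\ \|w\|_2^2\le N,\ \mathbb E\langle w,\phi_c(x)\rangle^2\le B^2\right\}.$$

**Theorem 3.2** *Suppose Assumption 2.1 holds, $\varepsilon\le1/2$, and $B^2/\varepsilon\le k\le(\varepsilon N)^{1/3}$. Run Algorithm 1 with $\mu=\varepsilon k/N$, $P\in\{1,\lceil64B^2/\varepsilon\rceil\}$, and the values of $n=\tilde{\mathcal O}(N/\varepsilon^2)$, $m$, and $R$ in Setting A.1. It returns a model $f$ using $\mathcal O(k)$ maps after*

$$\tilde{\mathcal O}\left(\frac{kN}{\varepsilon^2}+\frac{PKN}{\varepsilon k}\right)$$

*featurizations, and $\mathbb E\,\ell_{\mathcal D}(f)\le\inf_{h\in H_B}\ell_{\mathcal D}(h)+4\varepsilon$. For the larger value of $P$, the infimum may be taken over the convex hull of $H_B$.*

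The hull contains every architecture that averages a subset of the $K$ maps, so the algorithm also competes with a search space of exponential size. For the square loss, the restriction involving $B$ costs nothing, since the optimal predictor always lies in $H_2$.

### 3.2 Standalone Search, Selection, and NAS

Algorithm 1 passes information between configurations through common examples, and it keeps several maps. Both are needed, even if training after the search is free.

**Theorem 3.3** *Let $\varepsilon\le1/10$, $N\ge1/\varepsilon$, and $1\le s\le K/100$. Suppose a search algorithm returns only a set $S$ with $|S|\le s$, and that on every instance the best function of $(\phi_c)_{c\in S}$ has expected square loss at most $\mathrm{OPT}+\varepsilon$. Its budget is $\Omega\big(\frac{KN}{\varepsilon\log^8N}\big)$ if either*

1. *$s=1$, or*
2. *it never featurizes the same example with two different maps.*

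The second case covers any bandit or early-stopping scheme that runs each configuration on its own data, followed by arbitrary ensembling of the shortlist. The first case covers every way of using shared weights to pick one configuration, including the following.

**Corollary 3.1** *Under the conditions of Theorem 3.3, the successive halving algorithm of Khodak et al. (2020) needs $\tilde\Omega(KN/\varepsilon)$ examples in the worst case to select an $\varepsilon$-optimal map.*

Indeed, that algorithm makes $\log_2K$ featurizations per example. Its success in experiments therefore reflects properties of the tasks and maps on which it was run.

For NAS, these results separate two uses of a shared model. Ranking candidates in order to retrain the winner gives at most a polylogarithmic saving in the worst case, while keeping the shared model gives a polynomial one. Our upper bound does rely on fixed features and convexity, and we do not extend it to learned representations. We also treat a featurization as indivisible, so savings from computing only some coordinates of a map lie outside the model.

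## 4. Conclusion

For any fixed accuracy, we have determined the cost of feature map selection up to logarithmic factors. Sharing gives a quadratic speedup without any similarity between configurations, and no algorithm does better. The exact dependence on $\varepsilon$ remains open when $\sigma<C/\varepsilon$, and we have not optimized constants or logarithms. It would also be useful to know which properties of practical search spaces allow them to beat the square-root barrier.

## References

Alekh Agarwal, Peter L. Bartlett, and John C. Duchi. Oracle inequalities for computationally adaptive model selection. arXiv:1208.0129, 2012.

Tuğkan Batu, Lance Fortnow, Ronitt Rubinfeld, Warren D. Smith, and Patrick White. Testing that distributions are close. In *Symposium on Foundations of Computer Science*, 2000.

Clément L. Canonne, Ayush Jain, Gautam Kamath, and Jerry Li. The price of tolerance in distribution testing. In *Conference on Learning Theory*, 2022.

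Nicolò Cesa-Bianchi, Yishay Mansour, and Ohad Shamir. On the complexity of learning with kernels. In *Conference on Learning Theory*, 2015.

Corinna Cortes, Mehryar Mohri, and Afshin Rostamizadeh. Generalization bounds for learning kernels. In *International Conference on Machine Learning*, 2010.

Corinna Cortes, Xavier Gonzalvo, Vitaly Kuznetsov, Mehryar Mohri, and Scott Yang. AdaNet: Adaptive structural learning of artificial neural networks. In *International Conference on Machine Learning*, 2017.

Ilias Diakonikolas and Daniel M. Kane. A new approach for testing properties of discrete distributions. In *Symposium on Foundations of Computer Science*, 2016.

Dylan J. Foster, Akshay Krishnamurthy, and Haipeng Luo. Model selection for contextual bandits. In *Advances in Neural Information Processing Systems*, 2019.

Jerome H. Friedman. Greedy function approximation: A gradient boosting machine. *Annals of Statistics*, 2001.

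Omar Hagrass, Bharath K. Sriperumbudur, and Bing Li. Spectral regularized kernel two-sample tests. *Annals of Statistics*, 2024.

Hanzhang Hu, John Langford, Rich Caruana, Saurajit Mukherjee, Eric Horvitz, and Debadeepta Dey. Efficient forward architecture search. In *Advances in Neural Information Processing Systems*, 2019.

Rong Jin, Tianbao Yang, and Mehrdad Mahdavi. Sparse multiple kernel learning with geometric convergence rate. arXiv:1302.0315, 2013.

Mikhail Khodak, Liam Li, Nicholas Roberts, Maria-Florina Balcan, and Ameet Talwalkar. A simple setting for understanding neural architecture search with weight-sharing. In *7th ICML Workshop on Automated Machine Learning*, 2020.

Weihao Kong and Gregory Valiant. Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems*, 2018.

Junfan Li and Shizhong Liao. Improved regret bounds for online kernel selection under bandit feedback. In *ECML PKDD*, 2022.

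Liam Li and Ameet Talwalkar. Random search and reproducibility for neural architecture search. In *Conference on Uncertainty in Artificial Intelligence*, 2019.

Liam Li, Kevin Jamieson, Giulia DeSalvo, Afshin Rostamizadeh, and Ameet Talwalkar. Hyperband: A novel bandit-based approach to hyperparameter optimization. *Journal of Machine Learning Research*, 2018.

Hieu Pham, Melody Y. Guan, Barret Zoph, Quoc V. Le, and Jeff Dean. Efficient neural architecture search via parameter sharing. In *International Conference on Machine Learning*, 2018.

Joel A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

Paul Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 2011.

Yihong Wu and Pengkun Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

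## Appendix A. Upper Bounds

Here we prove Theorem 3.2 and the upper bounds in Theorem 3.1.

### A.1 Setting and Accuracy of the Score

**Setting A.1** *Under the conditions of Theorem 3.2, let $J=\mu N=\varepsilon k$, so that $J\ge B^2\ge1$ and $\mu\le1$. There are $D=\lceil\log_2(1/\varepsilon)\rceil\le k$ phases. Put $W=50D\sqrt N$ and*

$$n=\left\lceil\frac{4W^2(1+\sqrt{2\log K})^2}{\varepsilon^2}\right\rceil,\qquad m=\left\lceil\frac{16\log(16n)}{\mu}+\frac{256}{\tau\sqrt\mu}\right\rceil,$$

*where $\tau$ is the threshold of the current phase. Let $R$ be the smallest odd integer that is at least $8\log\big((DPK+5000k)/\varepsilon\big)$.*

Call a score *wrong* if it exceeds $\tau$ while $G_c(f)\le\tau/4$, or if it is at most $\tau$ while $G_c(f)\ge4\tau$.

**Lemma A.1** *For any fixed $T$, $f$, and $c$, the score is wrong with probability at most $e^{-R/8}$.*

**Proof** Drop the subscript $c$ and work in the span of the $n$ feature vectors. We use the following consequence of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If $X_j$ are independent matrices of dimension at most $n$, with $0\preceq X_j\preceq bI$ and $\sum_j\mathbb EX_j=I$, then $\frac12I\preceq\sum_jX_j\preceq2I$ except with probability $2ne^{-1/(8b)}$.

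Apply this to the first batch, with

$$X_j=\tfrac1m(\Sigma+\mu I)^{-1/2}(\phi_j\phi_j^\top+\mu I)(\Sigma+\mu I)^{-1/2},\qquad b=\tfrac2{\mu m}.$$

With probability at least $7/8$, the matrix $A=(\hat\Sigma+\mu I)^{-1}$ satisfies $\frac12(\Sigma+\mu I)^{-1}\preceq A\preceq2(\Sigma+\mu I)^{-1}$. Condition on such an $A$. The mean of (1) is then $\bar Z=g^\top Ag\in[G/2,2G]$.

Residuals are bounded by one, so the common covariance $\Gamma$ of $\hat g_1$ and $\hat g_2$ satisfies $\Gamma\preceq\Sigma/m$. Hence $\tilde\Gamma=A^{1/2}\Gamma A^{1/2}$ has operator norm at most $2/m$. Its trace is at most $1/(\mu m)$, because $A\preceq I/\mu$ and $\operatorname{tr}\Sigma\le1$. By independence of the batches,

$$\operatorname{Var}Z=2g^\top A\Gamma Ag+\operatorname{tr}(\tilde\Gamma^2)\le\frac{4\bar Z}m+\frac2{\mu m^2}\le\frac{\tau\bar Z}{64}+\frac{2\tau^2}{256^2}.$$

If $G\le\tau/4$, then $\bar Z\le\tau/2$, and Chebyshev's inequality gives $\Pr(Z>\tau)\le4\operatorname{Var}Z/\tau^2<1/8$. If $G\ge4\tau$, then $\bar Z\ge2\tau$ and $\Pr(Z\le\tau)\le4\operatorname{Var}Z/\bar Z^2<1/8$. Each copy of $Z$ is thus wrong with probability at most $1/4$. Hoeffding's inequality gives the claim for the median. ∎

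### A.2 Main Result

**Proof of Theorem 3.2** Call each assignment to $f$ in the inner loop an *update*. Steps 1–4 below hold on every run, whether or not the scores are right.

1. *Number of updates.* The function $u=\langle v,\phi_c\rangle$ satisfies
$$\langle r(f),u\rangle_T=G_c(f)=\|u\|_T^2+\mu\|v\|_2^2 .$$
By smoothness, $\ell_T(f+u)\le\ell_T(f)-G_c(f)/2$. Each update therefore lowers $\ell_T$ by at least $G_c(f)/2>\tau/8$, and $\ell_T(f)\le1$ throughout. Within a phase, the updates before the last one lower $\ell_T$ by less than $\Delta/2$ in total. A phase thus has at most $1+4\Delta/\tau=1+2304J/\Delta$ updates. Since $\sum_\Delta1/\Delta\le2/\varepsilon$, there are at most $D+4608k\le4609k$ updates overall. This also bounds the number of maps in $f$.

2. *Cost.* There are at most $DPK+5000k$ scores, each costing $3Rm$. The condition $k^3\le\varepsilon N$ gives
$$\frac1{\tau\sqrt\mu}\le\frac{576\sqrt{NJ}}{\varepsilon^2}\le\frac{576N}J,$$
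so $m=\tilde{\mathcal O}(N/(\varepsilon k))$. Adding $\mathcal O(k)$ full passes of cost $n$ gives the stated bound.

3. *Norm.* Each update has
$$\|v\|_2\le\sqrt{G_c(f)/\mu}\le\frac{2G_c(f)}{\sqrt{\tau\mu}}=\frac{48\sqrt N}\Delta\,G_c(f).$$
Within a phase, the gains before the last update sum to less than $\Delta$. The last update has $G_c(f)\le2$ by step 1, so its norm is at most $\sqrt{2/\mu}\le2\sqrt N$. By induction, $\sum_c\|w_c\|_2$ never exceeds the sum of $\|v\|_2$ over past updates, since $f_0$ is an earlier iterate. Hence $\sum_c\|w_c\|_2\le W$.

4. *Optimality over the triangle.* An updated $f$ satisfies $\langle r(f),f-u\rangle_T\ge0$ for $u=0$ and for $u=f_0$. The first choice, with convexity, shows that every iterate satisfies
$$\ell_T(f)-\ell_T(h)\le\langle r(f),h-f\rangle_T\le\langle r(f),h\rangle_T\quad\text{for all }h. \tag{2}$$
This also holds for the initial iterate $f=0$. Next, any convex $\psi$ with 1-Lipschitz derivative satisfies $\psi(a)\ge\psi(b)+\psi'(b)(a-b)+\frac12(\psi'(a)-\psi'(b))^2$. Averaging this over $T$ and using the choice $u=f_0$, every iterate $f$ of a sweep that starts at $f_0$ satisfies
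$$\|r(f)-r(f_0)\|_T^2\le2\big(\ell_T(f_0)-\ell_T(f)\big). \tag{3}$$

5. *A good event.* Fix a convex combination $h=\sum_j\theta_jh_j$ of elements of $H_B$, with only one term if $P=1$. Since $h_j^2\le N$ and $n\ge N/\varepsilon^2$, the variance of $\|h_j\|_T^2$ is at most $B^2\varepsilon^2$. Thus
$$\mathbb E(\|h_j\|_T-B)_+\le\frac{\mathbb E(\|h_j\|_T^2-B^2)_+}{2B}\le\frac\varepsilon2 .$$
By Markov's inequality and Lemma A.1, with probability at least $1-2\varepsilon$ we have $\sum_j\theta_j\|h_j\|_T\le2B$ and no score is wrong. On this event the algorithm does not return early.

6. *Each phase halves the gap.* On the good event, suppose $\ell_T(f)-\ell_T(h)\le\Delta$ when phase $\Delta$ begins, as is true for $\Delta=1$. We show that the gap is at most $\Delta/2$ when the phase ends. This is immediate if the target is reached, so suppose all $P$ sweeps are completed. One of them lowers $\ell_T$ by less than $\Delta/(2P)$. Let $f_0$ be its starting point, and let $f_j$ be its iterate on leaving the inner loop for the configuration of $h_j$. The gain there is below $4\tau$, so Cauchy–Schwarz in the norm of $\Sigma_c+\mu I$ gives
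$$\langle r(f_j),h_j\rangle_T\le2\sqrt\tau\,\big(\|h_j\|_T+\sqrt J\big).$$
Since $B\le\sqrt J$, we get $\sum_j\theta_j\langle r(f_j),h_j\rangle_T\le6\sqrt{\tau J}=\Delta/4$. If $h$ has one term, (2) bounds the gap of $f_1$ by $\Delta/4$. Otherwise $P\ge64B^2/\varepsilon$, and (2) and (3) give
$$\ell_T(f_0)-\ell_T(h)\le\sum_j\theta_j\langle r(f_0),h_j\rangle_T\le\frac\Delta4+2B\sqrt{\frac\Delta P}\le\frac\Delta2 .$$
Later iterates have no larger loss, which proves the claim. The last phase has $\Delta\le2\varepsilon$, so the final gap is at most $\varepsilon$. Off the good event the gap is at most one. Hence $\mathbb E[\ell_T(f)-\ell_T(h)]\le3\varepsilon$.

7. *Generalization.* We use the usual Rademacher argument for learning kernels (cf. Cortes et al., 2010). For independent uniform signs $\eta_i$, step 3 with symmetrization and contraction gives
$$\mathbb E[\ell_{\mathcal D}(f)-\ell_T(f)]\le2W\,\mathbb E\max_c\Big\|\frac1n\sum_i\eta_i\phi_c(x_i)\Big\|_2 .$$
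Given $T$, each norm has mean at most $1/\sqrt n$. By bounded differences it is sub-Gaussian with variance proxy $1/n$. The right side is therefore at most $2W(1+\sqrt{2\log K})/\sqrt n\le\varepsilon$.

Since $\mathbb E\,\ell_T(h)=\ell_{\mathcal D}(h)$, steps 6 and 7 give the theorem. ∎

### A.3 Application to the Square Loss

**Proof of the upper bounds in Theorem 3.1** Let $\bar z$ denote $z$ clipped to $[-1,1]$, and define

$$\ell(z,y)=\tfrac14\left[(z-y)^2-(|z|-1)_+^2\right].$$

For $|y|\le1$ we have $\ell'(z,y)=(\bar z-y)/2$ and $(\bar z-y)^2\le4\ell(z,y)\le(z-y)^2$. In particular, Assumption 2.1 holds. The predictor attaining $\mathrm{OPT}$ has square loss at most $\mathbb Ey^2\le1$, so it belongs to $H_2$.

Apply Theorem 3.2 with accuracy $\varepsilon/16$, $B=2$, $P=1$, and $k=\sigma/5000$, and clip the output. The conditions on $k$ hold when $\sigma\ge C/\varepsilon$ for a large enough $C$, and at most $4609k\le s$ maps are used. The expected square loss is at most $\mathrm{OPT}+\varepsilon$. The cost is $\tilde{\mathcal O}\big(\sigma N/\varepsilon^2+KN/(\varepsilon\sigma)\big)$, in which the second term dominates because $\sigma^2\le\varepsilon K$.

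If $\varepsilon$ is fixed and $\sigma<C/\varepsilon$, featurize $\tilde{\mathcal O}(N)$ examples with every map, minimize $\ell_T$ over $c$ and $\|w\|_2^2\le N$, and clip. By step 7 this achieves the required risk with one map, at cost $\tilde{\mathcal O}(KN)=\tilde{\mathcal O}(KN/\sigma)$. ∎

## Appendix B. Lower Bounds

We hide one good map among decoys that each carry a little information about the label. An algorithm must either find the good map, which requires examining many decoys closely, or learn to use many decoys, each of which is nearly as costly to train as the good map.

### B.1 Setting

**Setting B.1** *Let $\kappa^2=10\varepsilon\le1$ and $d=\lfloor N/\kappa^2\rfloor$. Fix $\beta\in[0,1/10]$, $\gamma\in(0,1/200]$, and two probability measures $\nu_0,\nu_1$ on pairs $(\rho,b)\in[\gamma,1]\times[-\beta,\beta]$, each symmetric under $b\mapsto-b$. Define*

$$\pi_0=(1-\gamma)\,\delta_{(\gamma,0)}+\gamma\nu_0,\qquad\pi_1=(1-\gamma)\,\frac{\delta_{(\gamma,1)}+\delta_{(\gamma,-1)}}2+\gamma\nu_1 .$$

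*Choose $c^*\in\mathcal C$ uniformly. For each $c$ and each symbol $a\in[d]$, independently draw a type $(\rho_{c,a},b_{c,a})$ from $\pi_1$ if $c=c^*$ and from $\pi_0$ otherwise. A symbol is **heavy** if its type came from $\nu_0$ or $\nu_1$, and **light** otherwise. Let $p_{c,a}=\rho_{c,a}/\sum_{a'}\rho_{c,a'}$.*

*To generate an example, draw a uniform label $y\in\{\pm1\}$. Independently of $y$ and for each $c$ separately, draw a symbol $a_c\sim p_c$ and a sign $\xi_c$ with mean $\kappa b_{c,a_c}$. Set $\phi_c(x)=y\,\xi_c\,e_{a_c}$, where $e_a$ is a standard basis vector.*

Since every $\rho_{c,a}\ge\gamma$, we always have

$$p_{c,a}\le\frac1{\gamma d}\ \text{ for all symbols},\qquad p_{c,a}\le\frac1d\ \text{ for light symbols}. \tag{4}$$

In all our choices of parameters, $\gamma d\to\infty$ uniformly as $N\to\infty$. By Chebyshev's inequality, $c^*$ has at most $2\gamma d$ heavy symbols except with probability $1/(\gamma d)$. In that case its light symbols have total mass at least $0.99/2.99>0.33$. The weights $w_a=\kappa b_{c^*,a}$ satisfy $\|w\|_2^2\le N$ and have risk $1-\kappa^2\sum_ap_{c^*,a}b_{c^*,a}^2$. Averaging over the instance, for large $N$,

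$$\mathbb E[1-\mathrm{OPT}]\ge0.3\kappa^2=3\varepsilon. \tag{5}$$

We may assume that no featurization is repeated. Given the label, a featurization is equivalent to the pair $(a_c,\xi_c)$. Given the types, these pairs are independent of each other and of the labels. We can therefore treat the labels as internal randomness and the algorithm as reading from $K$ independent *streams* of pairs, one per configuration. In this appendix, $m=\lfloor\gamma d/2\rfloor$.

### B.2 Hiding the Good Map

The first part of the next lemma adapts the moment-matching method of Wu and Yang (2016) and Canonne et al. (2022). We give a proof because we need a bound on each individual bias $b$. The second part is the classical hard instance for closeness testing (Batu et al., 2000; Valiant, 2011), analyzed in the manner of Diakonikolas and Kane (2016).

**Lemma B.1** *Let $N\ge1/\varepsilon$ be large, and suppose that either*

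1. *$N^{-1/3}/100\le\beta^2\le1/100$ and $\gamma=\beta^2/(16L^8)$, where $L=\lceil\log d\rceil$, or*
2. *$\beta=0$ and $\gamma=(\varepsilon N)^{-1/3}/200$.*

*Then $\nu_0,\nu_1$ can be chosen so that the laws of the first $m$ pairs of a stream, with types drawn from $\pi_0$ and from $\pi_1$ respectively, are within total variation distance $0.01$.*

**Proof** Note that $N-1\le d\le N^2$, so $\gamma d\to\infty$ in both cases. Given the types, generate the stream as the successive arrivals of independent Poisson processes, with rate $\rho_a(1+\xi\kappa b_a)/2$ for the pair $(a,\xi)$. The total rate is at least $\gamma d\ge2m$, so there are fewer than $m$ arrivals by time one with probability at most $4/(\gamma d)$. Given the counts at time one, the order of those arrivals is uniform whatever the types. It thus suffices to bound the distance between the two laws of the counts by $0.005$. Under either law, the counts of different symbols are i.i.d.

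*Case 1.* Use coordinates $(\rho,u)$ with $u=\rho b$. Put $\rho_0=1/(4L^2)$, $u_0=\beta\rho_0$, and $\mathcal R=[\rho_0,1]\times[-u_0,u_0]$. Then $\gamma\le u_0\le\rho_0$, and $|b|\le\beta$ on $\mathcal R$. On polynomials $F(\rho,u)$ of total degree at most $L$, define

$$\Lambda(F)=\frac{1-\gamma}\gamma\left[\frac{F(\gamma,\gamma)+F(\gamma,-\gamma)}2-F(\gamma,0)\right].$$

Markov's polynomial inequality states that a polynomial $q$ of degree at most $L$ satisfies $\sup|q'|\le(2L^2/l)\sup|q|$ on any interval of length $l$. For fixed $|u|\le u_0$, applying it in $\rho$ on $[0,1]$ gives

$$\sup_{\rho\in[0,1]}|F(\rho,u)|\le\sup_{\mathcal R}|F|+\tfrac12\sup_{\rho\in[0,1]}|F(\rho,u)|,$$

so $|F(\gamma,u)|\le2\sup_{\mathcal R}|F|$. Applying it twice in $u$ then gives

$$|\Lambda(F)|\le\frac\gamma2\sup_{|u|\le u_0}|\partial_u^2F(\gamma,u)|\le\frac{\gamma L^4}{u_0^2}\sup_{\mathcal R}|F|=\sup_{\mathcal R}|F|.$$

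By the Hahn–Banach and Riesz theorems, $\Lambda$ is represented by a signed measure $\omega$ on $\mathcal R$ with $|\omega|(\mathcal R)\le1$. Averaging $\omega$ with its reflection makes it symmetric in $u$. Since $\Lambda(1)=0$, its positive and negative parts have a common mass $t\le1/2$. Set

$$\nu_0=\omega^++(1-t)\delta_{(1,0)},\qquad\nu_1=\omega^-+(1-t)\delta_{(1,0)}.$$

Then $\int F\,d(\pi_1-\pi_0)=\gamma\Lambda(F)-\gamma\int F\,d\omega=0$ for every $F$ of degree at most $L$.

A symbol has counts $(j_+,j_-)$ with probability $e^{-\rho}\lambda_+^{j_+}\lambda_-^{j_-}/(j_+!\,j_-!)$, where $\lambda_\pm=(\rho\pm\kappa u)/2$. Expand $e^{-\rho}$ as a power series. Terms of total degree at most $L$ have equal expectations under $\pi_0$ and $\pi_1$. The absolute values of the terms of degree $j$, summed over all counts, add up to $(\rho+\lambda_++\lambda_-)^j/j!\le2^j/j!$. The distance over all $d$ symbols is hence at most $d\sum_{j>L}2^j/j!$, which tends to zero.

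*Case 2.* Take $\nu_0=\nu_1=\delta_{(1,0)}$. For one symbol, record the number $j$ of arrivals and their sequence of signs. Under $\pi_0$, each such outcome has probability at least $\gamma e^{-1}2^{-j}/j!$. For a light symbol under $\pi_1$, the law of the sequence given $j$ is

$$q(\xi)=2^{-j}\sum_{I\subset[j],\ |I|\text{ even}}\kappa^{|I|}\prod_{i\in I}\xi_i .$$

Thus $\sum_\xi(q(\xi)-2^{-j})^2$ vanishes for $j\le1$ and is at most $\kappa^4$ otherwise. The $\chi^2$-divergence for one symbol is at most

$$\sum_{j\ge2}\frac{(\gamma^j/j!)^2\kappa^4}{\gamma e^{-1}2^{-j}/j!}\le e^3\kappa^4\gamma^3 .$$

The KL divergence over all symbols is then at most $de^3\kappa^4\gamma^3\le10e^3/200^3$. Pinsker's inequality bounds the distance by $0.004$. ∎

**Lemma B.2** *With the choices of Lemma B.1, suppose the budget satisfies $Q\le Km/100$. Let $\mathcal E$ be the event that stream $c^*$ is read more than $m$ times. Then $\Pr(\mathcal E)\le0.02$ and $\Pr(c^*\in S)\le0.02+s/K$.*

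**Proof** Compare with a run in which all types are drawn from $\pi_0$. That run is independent of $c^*$. It therefore reads stream $c^*$ more than $m$ times with probability at most $Q/(Km)\le0.01$, and it returns $c^*$ with probability at most $s/K$.

Couple the two runs to share their internal randomness and all other streams. By Lemma B.1 they can also share the first $m$ pairs of stream $c^*$ with probability at least $0.99$. When they do, and the comparison run reads that stream at most $m$ times, the two runs coincide. ∎

### B.3 Main Result

We need a standard bound on the information in several noisy copies of a bit.

**Lemma B.3** *Let $y,\xi_1,\dots,\xi_j$ be independent signs with means $0,t_1,\dots,t_j$. Any function $h$ of $O=(y\xi_1,\dots,y\xi_j)$ and independent noise satisfies $1-\mathbb E(h-y)^2\le2\sum_it_i^2$.*

**Proof** The left side is at most $\mathbb E\big[\mathbb E[y\mid O]^2\big]$. The KL divergence of a sign with mean $t$ from a uniform sign lies between $t^2/2$ and $t^2$. Mutual information with $y$ is subadditive over observations that are independent given $y$. Hence

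$$\mathbb E\big[\mathbb E[y\mid O]^2\big]\le2I(y;O)\le2\sum_iI(y;y\xi_i)\le2\sum_it_i^2 .\qquad∎$$

**Proof of the lower bound in Theorem 3.1** If $\sigma=(\varepsilon N)^{1/3}$, use case 2 of Lemma B.1. Otherwise use case 1 with $\beta^2=1/(100\sigma)$. Either way, $m=\Omega(N/(\varepsilon\sigma\log^8N))$. We show that any algorithm with budget $Q\le Km/100$ fails.

Write $b_{c,a}=z_{c,a}|b_{c,a}|$, where $z_{c,a}$ is an independent uniform sign when $b_{c,a}=0$. Let $\mathcal G_0$ contain $c^*$, the internal randomness, all $\rho_{c,a}$ and $|b_{c,a}|$, and which symbols are heavy. Let $\mathcal G_t$ also contain the first $t$ pairs read. By symmetry, the signs $z_{c,a}$ are independent and uniform given $\mathcal G_0$. The likelihood of the pairs read factors over $(c,a)$, even under adaptive reading, so the signs remain independent given $\mathcal G_t$. Put

$$\theta_{c,a}=\kappa|b_{c,a}|,\qquad M_{c,a}(t)=\mathbb E[z_{c,a}\mid\mathcal G_t],\qquad\Psi_{c,a}(t)=p_{c,a}\,\theta_{c,a}^2\,M_{c,a}(t)^2 .$$

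Condition on $\mathcal G_Q$ and on the symbols $a_c$ of a fresh test example. Its signs $\xi_c$ are then independent, with means $\theta_{c,a_c}M_{c,a_c}(Q)$. By Lemma B.3,

$$\mathbb E[1-\ell_{\mathcal D}(h)]\le2\,\mathbb E\sum_{c\in S}\sum_a\Psi_{c,a}(Q). \tag{6}$$

We bound the contribution of light symbols, and then that of heavy symbols in two ways.

1. *Light symbols.* Only those of $c^*$ contribute, and their total is at most $\kappa^2$. A symbol that was never observed has $M_{c,a}=0$. By (4), outside $\mathcal E$ the total is therefore at most $\kappa^2m/d\le\kappa^2\gamma/2$. By Lemma B.2, the expected contribution is at most $0.03\kappa^2$.

2. *Heavy symbols, using the size of $S$.* Each map contributes at most $\kappa^2\beta^2$, for a total of at most $s\kappa^2\beta^2$.

3. *Heavy symbols, using the budget.* Suppose a heavy symbol with parameters $\theta$ and $M$ is observed. Its sign equals $\xi$ with probability $(1+\xi\theta M)/2$, and Bayes' rule replaces $M$ by $M'=(M+\xi\theta)/(1+\xi\theta M)$. Since $M$ is a martingale,
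$$\mathbb E[M'^2-M^2]=\mathbb E(M'-M)^2=\frac{\theta^2(1-M^2)^2}{1-\theta^2M^2}\le\theta^2 .$$
Reading stream $c$ reveals symbol $a$ with probability $p_{c,a}$. By (4), one read raises the expected sum of $\Psi_{c,a}$ over all heavy symbols by at most
$$\sum_{a\text{ heavy}}p_{c,a}^2\theta_{c,a}^4\le\frac{\kappa^4\beta^4}{\gamma d}.$$
This sum starts at zero. After $Q\le K\gamma d/200$ reads, its expectation is at most $K\kappa^4\beta^4/200$.

If $\beta=0$, heavy symbols contribute nothing. Otherwise $\sigma$ equals $s$ or $\sqrt{\varepsilon K}$, and item 2 or item 3, respectively, bounds their contribution by $0.01\kappa^2$. Then (6) gives $\mathbb E[1-\ell_{\mathcal D}(h)]\le0.08\kappa^2=0.8\varepsilon$.

By (5), the excess risk averaged over instances is at least $2.2\varepsilon$. The algorithm therefore fails on some instance. ∎

### B.4 Applications to Selection and Standalone Search

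**Proof of Theorem 3.3** Use case 1 of Lemma B.1 with $\beta=1/10$, so that $m=\Omega(N/(\varepsilon\log^8N))$. Suppose the budget is at most $Km/100$. We claim that in both cases of the theorem, $\Pr(c^*\in S)\le0.03$ and every function $h$ of the returned maps satisfies

$$1-\ell_{\mathcal D}(h)\le2\kappa^2\beta^2+2\kappa^2\,\mathbf 1\{c^*\in S\}. \tag{7}$$

If $s=1$, the first claim is Lemma B.2. The second is Lemma B.3, applied conditionally on the types and the test symbol.

In the second case, we modify the instance so that the decoys are redundant. Give each example a hidden independent sign $\zeta$ with mean $\kappa\beta$. For $c\ne c^*$, set $\xi_c=\zeta\xi'_c$, where the signs $\xi'_c$ are independent given the symbols and have means $b_{c,a_c}/\beta\in[-1,1]$. Leave $c^*$ unchanged, so that (5) still holds.

Each single pair $(a_c,\xi_c)$ has the same law as before. An algorithm that uses at most one map per example therefore sees the same independent streams, and Lemma B.2 again gives the first claim. All decoy features together are now functions of $y\zeta$ and independent noise. Applying Lemma B.3 to $y\zeta$, together with $y\xi_{c^*}$ when $c^*\in S$, gives (7).

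Taking expectations in (7) yields $\mathbb E[1-\ell_{\mathcal D}(h)]\le0.08\kappa^2=0.8\varepsilon$, even for the best such $h$. By (5), the required guarantee fails on some instance. ∎
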